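# Filtering with the Crowd: a short proof that greedy shrinking is optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

In the CrowdScreen model, an item is classified from a bounded number of independent noisy answers with known error rates. The aim is to minimize the expected number of questions under a bound on the error. Groz, Levin, Meilijson and Milo showed that on feasible instances their greedy algorithm `shrinkp` returns an optimal strategy that randomizes in at most one point. This note gives a short, self-contained proof. Its only lemma compares the current strategy with a competitor through the minimum and the maximum of their stopping times. The proof allows arbitrary tie-breaking and history-dependent competitors, and also yields the ratio condition that optimal strategies satisfy at their reachable points. When the error bound equals the least achievable error, the published exit test needs a small correction, which is included.

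**Keywords and phrases** crowdsourcing, filtering, sequential tests, optimal stopping, greedy algorithms.

## 1 Introduction

#### Paying for Accuracy

Suppose that half of the photographs in a collection show a certain bird, and that a worker who is asked about a photograph errs with probability 1/4. We may consult at most three workers per photograph, and we tolerate an error of 7/32. One answer is not accurate enough. A majority vote of three, interrupted when the first two answers agree, has error 5/32 and takes 19/8 questions on average. This is more accuracy than we need. By sometimes trusting the first answer, we can bring the average down to 35/24. How can one certify that nothing cheaper exists?

#### The Optimality Theorem

Parameswaran et al. [10] formalized such questions in the CrowdScreen framework and solved them by linear programming. Groz et al. [7] found that a greedy algorithm suffices. Their algorithm `shrinkp` starts from a most accurate strategy and repeatedly stops early wherever this saves the most questions per unit of added error. The output is optimal and has at most one probabilistic point [7, Proposition 5.2]. Moreover, in every optimal strategy the probabilistic points have the best ratio among reachable non-terminating points [7, Proposition 5.1].

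The optimality proof in [7], presented there as a sketch, transforms a competitor into the greedy strategy one point at a time. Each exchange uses a continuity argument to restore the error, and a telescoping sum over the grid to control the cost. The ratio condition rests on a separate lemma that transfers probability between two points.

#### Contributions

This note derives both results from one invariant: *after each step, the current strategy minimizes error + λ × cost, where λ is the error added per question saved in that step.* No competitor is rebalanced. The proof also needs neither the Bellman equations nor the nested families of optimal solutions that are used to analyze related greedy algorithms.

Section 2 recalls the model and computes the effect of stopping early. Section 3 proves the invariant and the theorem. Section 4 credits the ingredients, which are classical, and compares the proof with its closest relatives. Appendix A derives the ratio condition and checks that our conventions match those of [7]. No result of [7] is assumed, and neither is the ladder conjecture adopted there.

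## 2 Preliminaries

### 2.1 Definitions

An item has an unknown value $V\in\{0,1\}$, with $\Pr[V=1]=s$. Given $V=i$, the answers are independent and each is wrong with probability $e_i<1/2$. At most $m$ questions may be asked.

We draw all $m$ answers in advance. The *point* $W_n=(x,y)$ records the numbers of negative and positive answers among the first $n$. For a point $v=(x,y)$, let

$$S_0(v)=(1-s)(1-e_0)^x e_0^{\,y},\qquad S_1(v)=s\,e_1^{\,x}(1-e_1)^y,\qquad S=S_0+S_1 .$$

Points with $S(v)=0$ never occur and are discarded. The walk $W$ is a Markov chain that moves from $v$ to a successor $u\in\{(x+1,y),(x,y+1)\}$ with probability $S(u)/S(v)$. On stopping at $v$, the best decision is the likelier value of $V$. It is wrong with probability

$$\mathrm{Err}(v)=\min(S_0(v),S_1(v))/S(v).$$

#### Tests and Strategies

Let $U_0,\dots,U_m$ be coins, uniform on $[0,1)$ and independent of each other and of everything above. The *history at time $n$* consists of the first $n$ answers and $U_0,\dots,U_n$. A *test* is a random variable $N\in\{0,\dots,m\}$ such that the history at time $n$ determines whether $N\le n$. Its cost and error are

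$$C(N)=\mathbb E[N],\qquad E(N)=\mathbb E[\mathrm{Err}(W_N)].$$

All tests use the same answers and coins, so the minimum and the maximum of two tests are tests.

A *strategy* $\sigma$ assigns a probability $P_{stop}(v)$ to each point, equal to 1 when $x+y=m$. We identify it with the test that stops at the first $n$ with $U_n<P_{stop}(W_n)$. A point is *continuing* if $P_{stop}(v)=0$, *terminating* if $P_{stop}(v)=1$, and *probabilistic* otherwise. We write $R(v)$ for the probability that $\sigma$ arrives at $v$, and call $v$ *reachable* if $R(v)>0$.

#### The Optimization Problem

Given a threshold $\tau$, a test is *feasible* if its error is at most $\tau$. A strategy is *optimal* if it has least cost among feasible strategies. An instance is feasible if it has a feasible strategy.

Further questions cannot increase the expected error. Indeed $S_i(v)=\sum_u S_i(u)$, where $u$ ranges over the successors of $v$, and therefore

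$$\sum_u \frac{S(u)}{S(v)}\,\mathrm{Err}(u)\le \mathrm{Err}(v). \tag{1}$$

Summing (1) over the questions that a test leaves unasked shows that asking all $m$ questions achieves the least error of any test. We call this error $E_{\min}$.

### 2.2 The Effect of Stopping Early

Fix a strategy $\sigma$ and a point $v$ with $x+y<m$. Suppose that from $v$ we ask one question and then follow $\sigma$. Define:

- $a(v)\ge1$, the expected number of questions asked from $v$ onwards;
- $b(v)$, which is $\mathrm{Err}(v)$ minus the expected final error, so that $b(v)\ge0$ by (1);
- $\rho(v)=b(v)/a(v)$, the *yield* of $v$.

The Cost/Error ratio of [7] is $\gamma(v)=1/\rho(v)$, with $1/0=\infty$ (see Appendix A).

For a price $\lambda\ge0$ per question, put

$$L_\lambda(N)=E(N)+\lambda C(N)=\mathbb E[\mathrm{Err}(W_N)+\lambda N].$$

A test is *$\lambda$-optimal* if it minimizes $L_\lambda$ over all tests, feasible or not.

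Every test $N\le\sigma$ satisfies

$$L_\lambda(N)-L_\lambda(\sigma)=\sum_v \Pr[N<\sigma,\ W_N=v]\;a(v)\,\bigl(\rho(v)-\lambda\bigr), \tag{2}$$

where $v$ ranges over the reachable non-terminating points of $\sigma$. To see this, note that the two tests agree outside the disjoint events in the sum. The event for $v=(x,y)$ is determined by the history at time $x+y$. Given any history in that event, $N$ stops at $v$, while $\sigma$ goes on to ask $a(v)$ more questions and remove $b(v)$ error, on average. The difference is $b(v)-\lambda a(v)$, as claimed.

In particular, if the strategy $\sigma'$ is obtained by adding $\delta$ to $P_{stop}(v)$, then

$$L_\lambda(\sigma')-L_\lambda(\sigma)=\delta\,R(v)\,a(v)\,\bigl(\rho(v)-\lambda\bigr). \tag{3}$$

For $\delta\ge0$ this is (2), since $\sigma'$ stops before $\sigma$ only at $v$, and does so with probability $\delta R(v)$. For $\delta<0$, exchange the two strategies: $R(v)$, $a(v)$ and $\rho(v)$ do not depend on $P_{stop}(v)$. Taking $\lambda=0$ shows that the error changes by $\delta R(v)b(v)$.

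## 3 Randomized Strategies

### 3.1 Shrinking is Optimal

Algorithm 1 is `shrinkp` in our notation. The quantities $R$, $b$ and $\rho$ always refer to the current strategy, and ties are broken arbitrarily.

**Algorithm 1:** `shrinkp`$(e_0,e_1,\tau,m,s)$

```
1  σ ← a strategy with error E_min and no probabilistic point
2  while σ has a reachable continuing point
3      v ← such a point with least yield ρ (greatest ratio γ)
4      p ← largest value in [0,1] with E(σ) + p·R(v)·b(v) ≤ τ
5      P_stop(v) ← p
6      if b(v) > 0 and E(σ) = τ then return σ
7  return σ
```

Line 1 admits both the triangular and the rectangular initial strategy of [7]. For $\tau>E_{\min}$, the loop is the published one. For $\tau=E_{\min}$, it still takes the steps that add no error, which the published loop skips. Appendix A shows that this correction is necessary.

The idea of the proof is that a competitor can deviate in two ways. Stopping earlier does not pay, because the greedy step chose the least yield. Stopping later does not pay, because it did not pay at the previous price, and the price has not decreased. Taking a minimum and a maximum separates the two deviations.

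▶ **Lemma 1.** *Let $\sigma$ be a $\mu$-optimal strategy with no probabilistic point. Let $v$ have least yield among its reachable continuing points, and put $\lambda=\rho(v)$. Then for every $p\in[0,1]$, the strategy $\sigma_p$ obtained by setting $P_{stop}(v)=p$ is $\lambda$-optimal.*

**Proof.** By $\mu$-optimality and (3),

$$0\le L_\mu(\sigma_1)-L_\mu(\sigma)=R(v)\,a(v)\,(\lambda-\mu),$$

so $\lambda\ge\mu$. Let $N$ be any test, and put $N^-=\min(N,\sigma)$ and $N^+=\max(N,\sigma)$.

Since $N^-\le\sigma$, equation (2) applies to $N^-$. All its terms are nonnegative by the choice of $v$, so $L_\lambda(N^-)\ge L_\lambda(\sigma)$. Since $N^+\ge\sigma$ and $\sigma$ is $\mu$-optimal,

$$L_\lambda(N^+)=L_\mu(N^+)+(\lambda-\mu)\,C(N^+)\ \ge\ L_\mu(\sigma)+(\lambda-\mu)\,C(\sigma)=L_\lambda(\sigma).$$

On every outcome, $N^-$ and $N^+$ are $N$ and $\sigma$ in some order. Hence

$$L_\lambda(N)+L_\lambda(\sigma)=L_\lambda(N^-)+L_\lambda(N^+)\ \ge\ 2L_\lambda(\sigma),$$

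so $\sigma$ is $\lambda$-optimal. Finally, $L_\lambda(\sigma_p)=L_\lambda(\sigma)$ by (3). ◀

▶ **Proposition 3.1.** *On every feasible instance, Algorithm 1 returns an optimal strategy with at most one probabilistic point. No feasible test, even a history-dependent one, has smaller cost.*

**Proof.** The initial strategy is feasible, and line 4 preserves feasibility. If $p<1$, then $b(v)>0$ and the new error is $\tau$, so the algorithm returns. Thus every iteration that does not return turns a continuing point into a terminating one. It follows that the algorithm halts, and that only its last step can create a probabilistic point.

If it returns at line 7, the origin is terminating and the cost is 0, which is least possible.

Suppose it returns $\sigma$ at line 6, and let $\lambda>0$ be the yield chosen in the last step. The initial strategy is $0$-optimal, so applying Lemma 1 at each step shows that $\sigma$ is $\lambda$-optimal. Every feasible test $N$ therefore satisfies

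$$\tau+\lambda C(\sigma)=L_\lambda(\sigma)\le L_\lambda(N)\le\tau+\lambda C(N),$$

which gives $C(\sigma)\le C(N)$. ◀

▶ **Example 2.** The instance of the introduction has $s=1/2$, $e_0=e_1=1/4$, $m=3$ and $\tau=7/32$. Start from the interrupted majority vote. The yields are $11/76$ at $(0,0)$, $3/44$ at $(1,0)$ and $(0,1)$, and $1/4$ at $(1,1)$. The algorithm makes $(1,0)$ terminating, say, and then sets $P_{stop}(0,1)=1/3$. The result has error $7/32$ and cost $35/24$. By Lemma 1, every test satisfies $E+\frac{3}{44}C\ge\frac{7}{22}$, which certifies that this cost is optimal.

### 3.2 Where Optimal Strategies Randomize

The last price constrains all optimal strategies, since each of them must minimize the same function $L_\lambda$. Reading off the signs in (3) gives the following result, proved in Appendix A.

▶ **Proposition 3.2.** *Every feasible instance has a number $\gamma^*\in(0,\infty)$ with the following property. In every optimal strategy, each reachable point $v=(x,y)$ with $x+y<m$ satisfies $\gamma(v)\le\gamma^*$ if it is continuing, $\gamma(v)=\gamma^*$ if it is probabilistic, and $\gamma(v)\ge\gamma^*$ if it is terminating.*

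In particular, the reachable probabilistic points maximize $\gamma$ among reachable non-terminating points. As in [7, Appendix A], ratios are compared at reachable points only, since the other values of $P_{stop}$ affect neither cost nor error. Propositions 3.1 and 3.2 together give Propositions 5.1 and 5.2 of [7].

## 4 Conclusion and Related Work

The optimality of `shrinkp` follows from one identity for stopping early and one comparison of stopping times. The model is due to Parameswaran et al. [10]. The algorithm, the theorem and the one-point formula (3) are due to Groz et al. [7]. The contribution of this note is the short route to their theorem.

Putting a price on observations is classical in sequential testing; see Arrow, Blackwell and Girshick [1], and Novikov [9] for constrained problems. The last display in the proof of Proposition 3.1 is the standard sufficiency argument for Lagrange multipliers [5]. That one constraint calls for at most one randomization is known for Markov decision processes [2, 11]. Comparing a meet and a join as a parameter grows is a standard idea of lattice optimization, for which see Topkis [12].

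The closest relative of `shrinkp` is the weakest-link pruning of Breiman et al. [3, Chapter 10], generalized by Chou, Lookabaugh and Gray [4]. The analysis there shows that optimal subtrees can be chosen nested as the price varies, and then that greedy pruning finds them. As I recall it, the argument of [4] also uses unions and intersections of subtrees, which correspond to $N^+$ and $N^-$, so I claim no novelty for that device. Lemma 1 applies it directly to the current strategy and an arbitrary competitor. This removes the need for a preliminary theorem on the family of minimizers. It also treats ties, merging paths on the grid and randomized competitors without separate arguments.

The algorithm also resembles the greedy computation of Gittins and Whittle indices; see Niño-Mora [8] and Gast, Gaujal and Khun [6]. These works treat more general processes. They obtain optimality from every starting state, through conservation laws or Bellman equations, subject to indexability conditions. To deduce Proposition 3.1 from them, one would have to verify those conditions and account for the states that `shrinkp` ignores once they become unreachable. The invariant of Lemma 1 concerns only the walk from the origin, so the optimality proof never examines a ratio at a terminating or unreachable point.

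## Appendix A

#### Ratios in an Optimal Strategy

**Proposition 3.2:** *Every feasible instance has a number $\gamma^*\in(0,\infty)$ such that, in every optimal strategy, a reachable point with $x+y<m$ has $\gamma\le\gamma^*$ if continuing, $\gamma=\gamma^*$ if probabilistic, and $\gamma\ge\gamma^*$ if terminating.*

**Proof.** Fix a run of Algorithm 1, and let $\pi$ be any optimal strategy. Yields below refer to $\pi$.

If the run returns at line 7, then $\pi$ has cost 0. Its only reachable point is the origin, which is terminating. Since $b\le1\le a$, we can take $\gamma^*=1$.

Otherwise the run returns a $\lambda$-optimal strategy $\sigma$, with $\lambda>0$ and $E(\sigma)=\tau$. We have $C(\pi)=C(\sigma)$ and $E(\pi)\le E(\sigma)$, so $\pi$ is $\lambda$-optimal too. Apply (3) to $\pi$ at a reachable point $v$ with $x+y<m$. If $P_{stop}(v)<1$, a small positive $\delta$ is allowed, which forces $\rho(v)\ge\lambda$. If $P_{stop}(v)>0$, a small negative $\delta$ is allowed, which forces $\rho(v)\le\lambda$. Take $\gamma^*=1/\lambda$. ◀

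#### Agreement with the Published Algorithm

The following checks only identify Algorithm 1 with the algorithm of [7]. The proofs above do not use them.

*Ratios.* In [7, Section 4.2.1], the functions `CostImpact` and `ErrorImpact` are defined by the recursion

$$F(v)=P_{stop}(v)\,S(v)f(v)+(1-P_{stop}(v))\sum_uF(u),$$

with $f(v)=x+y$ and $f(v)=\mathrm{Err}(v)$ respectively. The quantities $\Delta_{\rm Cost}(v)$ and $\Delta_{\rm Err}(v)$ are the corresponding differences $S(v)f(v)-\sum_uF(u)$. Dividing the recursion by $S(v)$ shows that $F(v)/S(v)$ is the expected final value of $f$ when the strategy is run from $v$. Hence

$$\Delta_{\rm Cost}=-S\,a,\qquad \Delta_{\rm Err}=S\,b,\qquad \gamma=-\Delta_{\rm Cost}/\Delta_{\rm Err}=1/\rho .$$

The weighted path count of [7] satisfies $R=Path\times S$, so $R\,b=Path\times\Delta_{\rm Err}$. Line 4 is therefore the published update. As [7] intends, its variable `Error` is read as the current error, and points that already terminate are not selected again.

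*Initial strategies.* The triangular strategy asks all $m$ questions, so its error is $E_{\min}$. The rectangular strategy stops when $x=x_{\rm dec}$ or $y=y_{\rm dec}$. Here $x_{\rm dec}+y_{\rm dec}=m+1$, the decision at $(x_{\rm dec}-1,y_{\rm dec})$ is $V=1$, and the decision at $(x_{\rm dec},y_{\rm dec}-1)$ is $V=0$.

The ratio $S_1/S_0$ increases with $y$ and decreases with $x$. So within the budget, the decision is $V=1$ whenever $y\ge y_{\rm dec}$, and $V=0$ whenever $x\ge x_{\rm dec}$. The two strategies thus decide alike on every sequence of answers, and both have error $E_{\min}$.

*Exit test.* The published loop runs only while $E(\sigma)<\tau$. If $\tau>E_{\min}$, a step that first brings the error to $\tau$ has $b(v)>0$, so line 6 exits at the same moment.

If $\tau=E_{\min}$, the published loop returns the initial strategy. Algorithm 1 does the same unless some reachable continuing point has $b(v)=0$. In that case the initial strategy is not optimal, because terminating at $v$ saves questions and adds no error. For example, take $s=1/2$, $e_0=e_1=\tau=1/4$ and $m=2$. One question suffices, whereas the triangle costs 2 and the rectangle costs 3/2. Thus Algorithm 1 departs from the published algorithm only when the published output is not optimal.
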